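\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[textwidth=14.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proofof}[1]{\vspace{3mm}\noindent{\bf Proof of Theorem \ref{#1}}:}

\title{How Far Nonnegative Low Rank Matrix Approximation\\ Can Distort Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song and Ng proposed to replace a nonnegative matrix $A$ by a nearest nonnegative matrix $X$ of
rank $r$ in the Frobenius norm, and to use the singular values of $X$ to order the components of
the data and to detect its rank. We study what this index can guarantee in the worst case when
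$X$ is an exact minimizer. There are three results.
(i) For $r\ge2$, exactly three of the $2r$ one-sided comparisons between $\sigma_k(X)$ and
$\sigma_k(A)$ hold with constants independent of the matrix size:
$\sigma_1(A)\le\sigma_1(X)\le\frac{1+\sqrt r}{2}\sigma_1(A)$ and
$\sigma_2(X)\le2\sqrt{r+1}\,\sigma_2(A)$. The order $\sqrt r$ is optimal in both places.
(ii) For $n$-by-$n$ matrices and fixed $r$, the worst overestimate of $\sigma_k$ with $3\le k\le r$
is by a factor of order exactly $n$. For $r\ge3$, the value $\sigma_r$ can be underestimated by any
factor already when $n=r+1$.
(iii) Let $P$ and $Q\neq0$ be nonnegative patterns, with each entry enlarged to a constant block.
As $r$ and the block size grow, $A$ can tend to $P$ while $X$ tends to $Q$, both in the spectral
norm, if and only if $P\le Q$ entrywise. For $P\ne Q$, the smallest spectral noise level that
allows this has order $r^{-1/2}$.
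\end{abstract}

\vspace{3mm}
\noindent
Keywords: Nonnegative matrix, low-rank approximation, singular values, rank detection, lower bounds

\vspace{3mm}
\noindent
AMS subject classifications. 15A18, 15B48, 65F55.

\section{Introduction}

Images, word counts and gene expression levels are stored as nonnegative matrices, and low rank
models are used to summarize them. A user of such a model has to decide how many components the
data contain and which of them matter most. The truncated singular value decomposition (SVD)
answers both questions, but it may have negative entries. Nonnegative matrix factorization (NMF)
\cite{LS} keeps the entries nonnegative, but its components come in no natural order.

Song and Ng \cite{SN} proposed Nonnegative Low Rank Matrix (NLRM) approximation as a way to have
both properties. For $A\in\mathbb R_+^{m\times n}$ with $m\ge n\ge r\ge1$, the problem is
\begin{equation}\label{pmain}
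\min_{\rank(X)\le r,\ X\ge0}\ \|A-X\|_F^2 .
\end{equation}
Inequalities between matrices are entrywise. We call any minimizer a \emph{best approximation of
rank $r$}. The constraint in \cite{SN} is $\rank(X)=r$. This makes no difference when
$\rank(A)\ge r$, since a feasible matrix of smaller rank is improved by copying a column of $A$
into it.

One of the two advantages claimed in \cite{SN} is that the singular values $\sigma_k(X)$ serve as
an index of significance. The third experiment there reads the rank of the data from a jump in
these values, and uses them to order the terms of $X$. We ask how far this observation can be
turned into a theorem.

\subsection{Related Work}

Song and Ng \cite{SN} treated \eqref{pmain} by alternating projections: starting from $A$, one
repeatedly truncates the SVD to rank $r$ and then sets the negative entries to zero.
Song, Ng and Jiang \cite{SNJ} reduced the cost by using tangent spaces, and Matveev and
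Budzinskiy \cite{MB} by sketching. Budzinskiy \cite{Bud} proved local convergence and
quasioptimality of inexact alternating projections under transversality.
Grussler, Rantzer and Giselsson \cite{GR,GRG} studied \eqref{pmain} through Lagrangian duality,
which certifies global optimality when there is no duality gap. For $r=2$ the problem coincides
with NMF \cite{CR}, and Vandaele \cite{Van} recently showed that this case is strongly NP-hard.

These works concern the residual and the cost of computing $X$. For the singular values, Weyl's
inequality gives $|\sigma_k(X)-\sigma_k(A)|\le\|A-X\|_2$. This yields relative accuracy only for
singular values that are larger than the residual. We know of no earlier work on the worst case of
the ratios $\sigma_k(X)/\sigma_k(A)$.

Several of our tools are borrowed. Proposition \ref{pr:dual} is the duality certificate of
\cite{GR,GRG}. Proposition \ref{pr:compare} is the usual comparison argument for rank constrained
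least squares, see for instance \cite{BSW}. The eigenvalues in Proposition \ref{pr:scheme} are
those of Delsarte's bilinear forms scheme \cite{Del}. The logarithms in Theorems \ref{th2} and
\ref{th5} come from triangular truncation, for which the Hilbert matrix example and the dyadic
splitting of a triangle are classical \cite{KP}.

\subsection{The Contribution}

All results concern exact minimizers of \eqref{pmain}, so a better algorithm cannot remove the
effects described here. They address the two uses of the index.
\begin{itemize}
\item
\emph{Measuring the components.} We determine which comparisons between $\sigma_k(X)$ and
$\sigma_k(A)$ hold independently of the matrix size, and we find the optimal order of their
constants. For the others we bound the rate at which they fail, see Table \ref{tab}. All
overestimates are determined up to constant factors. Two of the underestimates are shown to be
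unbounded, but their exact order is left open.
\item
\emph{Detecting the rank.} Suppose that $A$ is a fixed nonnegative low rank signal plus noise, and
that $r$ is large. If the noise has spectral norm $o(r^{-1/2})$, then $X$ is close to the signal.
Suitable noise of spectral norm $O(r^{-1/2})$ can instead make $X$ close to any prescribed pattern
that dominates the signal entrywise, and no other pattern can occur (Theorem \ref{th4}). In
particular, the jump in the singular values of $X$ can be moved to any prescribed position, while
$A$ itself still displays the correct rank.
\end{itemize}

\begin{table}[h]
\centering
\caption{The worst ratios for $k\le r$. The entries $\Theta(\sqrt r)$ and $1$ are suprema over all
sizes. The other entries are for $n$-by-$n$ matrices with $r$ fixed and $n\to\infty$.}\label{tab}
\medskip
\begin{tabular}{|l||c|c|}
\hline
 & $\sup\,\sigma_k(X)/\sigma_k(A)$ & $\sup\,\sigma_k(A)/\sigma_k(X)$\\
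\hline\hline
$k=1$ & $\Theta(\sqrt r)$ & $1$\\
\hline
$k=2$ & $\Theta(\sqrt r)$ & $\Omega(\log n)$ and $O(\log^2n)$; \ $\Theta(\log n)$ if $r=2$\\
\hline
$3\le k<r$ & $\Theta(n)$ & $\Omega(\log n)$ and $O(n)$\\
\hline
$3\le k=r$ & $n+O(1)$ & $\infty$\\
\hline
\end{tabular}
\end{table}

Section 2 states the bounds that hold for every matrix. Section 3 gives three families of examples
that limit them, and Section 4 lists the remaining questions. The proofs are collected in the
Supplementary Information.

\section{The Singular Value Bounds}

Singular values are numbered in decreasing order, and $X(j)$ is the sum of the first $j$ terms of
an SVD of $X$. We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm.
The matrix of all ones is $J$, or $J_N$ when it has order $N$. The first theorem does not involve
the size of $A$.

\begin{theorem}\label{th1}
Let $X$ be a best approximation of rank $r$ of $A\ge0$.
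\begin{enumerate}[(1)]
\item $\sigma_1(A)\le\sigma_1(X)\le\frac{1+\sqrt r}{2}\,\sigma_1(A)$.
\item If $A_0\ge0$ has rank at most $j\le r$, then $\|X-A_0\|_F\le2\sqrt{r+j}\,\|A-A_0\|_2$.
\item $\sigma_2(X)\le2\sqrt{r+1}\,\sigma_2(A)$.
\end{enumerate}
\end{theorem}

Part (2) supports the experiment in \cite{SN}, where the data are a nonnegative signal $A_0$ of
rank $j$ plus small noise. The jump after $\sigma_j$ survives as long as
$\sqrt r\,\|A-A_0\|_2$ is small compared with $\sigma_j(A_0)$. If the constants may depend on the
size, further comparisons become available.

\begin{theorem}\label{th2}
Let $X$ be a best approximation of rank $r\ge2$ of $A\in\mathbb R_+^{m\times n}$. The following
hold, where $c_0$ is an absolute constant.
\begin{enumerate}[(1)]
\item $\sigma_k(X)\le(\sqrt{mn}+3\sqrt r)\,\sigma_k(A)$ for $k\le r$.
\item $\sigma_k(A)\le(8n+3)\,\sigma_k(X)$ for $k<r$.
\item $\sigma_2(A)\le c_0\,r\log^2(2n)\,\sigma_2(X)$. If $r=2$, then
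$\sigma_2(A)\le c_0\log(2n)\,\sigma_2(X)$.
\end{enumerate}
\end{theorem}

\section{Extremal Examples}

\subsection{The First Example}

To make $\sigma_1(X)$ large, we look for a matrix whose truncated SVD has many equal negative
entries, so that the cheapest repair adds a constant to every entry. Fix an integer $h\ge2$, and
let $\Gamma$ be the additive group of $(h+2)$-by-$h$ matrices over the field $\mathbb F_2$. Set
$$
N=|\Gamma|=2^{h(h+2)},\qquad \kappa=2^h-1,\qquad \theta=\frac1{4\kappa+3},\qquad
r_h=1+\kappa(4\kappa+3).
$$
We define three nonnegative real matrices of order $N$, indexed by $M,M'\in\Gamma$.
\begin{itemize}
\item $T_{M,M'}$ is the probability that $yx^T=M-M'$, for independent uniform
$x\in\mathbb F_2^h$ and $y\in\mathbb F_2^{h+2}$.
\item $K_{M,M'}$ is the probability that a uniformly chosen element of $\Gamma$ of rank $h$ equals
$M-M'$.
\item $L_{M,M'}=\dfrac{2^{h+2}}{N\kappa}\,\#\{x\ne0:(M-M')x=0\}$.
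\end{itemize}
The supports of $K$ and $L$ are complementary. We show in Proposition \ref{pr:scheme} that $L$ has
rank $r_h$, and that its nonzero singular values are $1,1/\kappa,\dots,1/\kappa$.

\begin{theorem}\label{th3}
\begin{enumerate}[(1)]
\item Let $A=(I+2T)/3$ and $r=r_h$. Then $\sigma_1(A)=1$, and the unique best approximation of
rank $r$ is $X=\sigma L$, where
$$
\sigma=\sigma_1(X)=\frac{\kappa(8\kappa+9)}{15\kappa+9}>\frac{\sqrt r}{4}.
$$
The alternating projections of \cite{SN}, started at $A$, converge to $X$.
\item For every $r\ge1$ there is an $A\ge0$ whose unique best approximation of rank $r$ satisfies
$\sigma_1(X)\ge\frac1{10}\sqrt r\,\sigma_1(A)>0$. For every $r\ge2$ there is one with
$\sigma_2(X)\ge\frac1{10}\sqrt{r-1}\,\sigma_2(A)>0$.
\end{enumerate}
\end{theorem}

Along the ranks $r_h$, the upper bound in Theorem \ref{th1}(1) is therefore within a factor
$2+o(1)$ of the truth. Moreover, the term that the index ranks first makes the fit worse. It
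raises the squared residual by $\sigma^2-2\sigma$, where $\sigma^2>r/16$. Each later term lies in
the eigenspace of $A$ for the eigenvalue $2/3$, so it lowers the squared residual by at most $4/9$.
Hence for large $h$,
$$
\|A-X(j)\|_F>\|A\|_F\qquad\text{for all }1\le j\le r/8 .
$$

\subsection{The Second Example}

We now use the same three matrices to attack rank detection. Let $E_N=J_N/N$. The Kronecker
product $P\otimes E_N$ replaces each entry of $P$ by a constant block, and it has the same nonzero
singular values as $P$. We think of $P$ as the signal and of $Q$ as the pattern displayed by the
approximation.

\begin{theorem}\label{th4}
Let $P$ and $Q\ne0$ be nonnegative matrices of the same size. The following are equivalent.
\begin{enumerate}[(a)]
\item $P\le Q$.
\item There are integers $r_i\to\infty$ and $N_i$, matrices $A_i\ge0$, and best approximations
$X_i$ of rank $r_i$ of $A_i$, such that
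$$
\|A_i-P\otimes E_{N_i}\|_2\to0\qquad\text{and}\qquad\|X_i-Q\otimes E_{N_i}\|_2\to0 .
$$
\end{enumerate}
If (a) holds, the sequences can be chosen so that each $X_i$ is unique and both norms are
$O(r_i^{-1/2})$, with a constant depending only on $Q$. If $P\ne Q$, then the first norm is
$\Omega(r_i^{-1/2})$ for all sequences as in (b).
\end{theorem}

For $P=I_p$ and $Q=J_p$, the data have $p$ equal components and the index reports one. For $P=J_p$
and $Q=J_p+I_p$, the data have one component and the index reports $p$. Any two positive ranks can
be paired by taking for $Q$ a large multiple of a positive matrix of the desired rank. For
$P=\diag(1,0)$ and $Q=\diag(1,2)$, the leading singular vectors of $X_i$ become orthogonal to the
signal.

The noise is small in the spectral norm, which is enough for the singular values of $A_i$ to
converge to those of $P$. For $P\ne Q$ it cannot tend to zero in the Frobenius norm, because
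$\|X-A_0\|_F\le2\|A-A_0\|_F$ for every feasible $A_0$.

\subsection{The Third Example}

In the last family, $r$ stays fixed. The matrices have the form
\begin{equation}\label{At}
A_t=\begin{pmatrix}t^2H&tB\\ tC&Y+G\end{pmatrix},\qquad Y=CH^{-1}B,
\end{equation}
where $H,B,C\ge0$, the matrix $H$ is invertible of order $d$, and $G\ge-Y$. Let $r=d+p$ with
$p\ge1$. As $t\to\infty$, the large blocks use up $d$ units of rank, and \eqref{pmain} reduces to
\begin{equation}\label{reduced}
\min_{\rank(S)\le p,\ S\ge-Y}\ \|G-S\|_F^2 .
\end{equation}
The remaining singular values of $A_t$ and of $X$ approach those of $G$ and of a minimizer $S$.
Both $G$ and $Y$ may have entries of either sign. Three choices of them give the next theorem.

\begin{theorem}\label{th5}
Let $r\ge2$ and $q\ge1$ be integers, and let $\epsilon>0$. In each case below there is a square
nonnegative matrix $A$ of order $n$ such that the conclusion holds for every best approximation
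$X$ of rank $r$.
\begin{enumerate}[(1)]
\item For $3\le k\le r$ and $n=k-1+(r-k+1)q$:
$$
|\sigma_i(A)-1|<\epsilon\quad(k\le i\le n),\qquad|\sigma_i(X)-q|<\epsilon\quad(k\le i\le r).
$$
\item For $n=1+(r-1)q$:
$$
\sigma_r(A)\ge\ln q-1-\pi\sqrt r,\qquad\sigma_2(X)\le2\pi\sqrt r .
$$
\item For $r\ge3$ and $n=r+1$: \ $\sigma_r(X)<\epsilon\,\sigma_r(A)$.
\end{enumerate}
\end{theorem}

Other orders $n$ are obtained by adding zero rows and columns, on which every best approximation
vanishes. Together with Theorems \ref{th1}--\ref{th3}, this gives Table \ref{tab}. For instance,
when $r\ge3$, the supremum of $\sigma_r(X)/\sigma_r(A)$ over $n$-by-$n$ matrices lies between
$n-r+1$ and $n+3\sqrt r$. Letting $q\to\infty$ in (1) and (2) gives the following classification.

\begin{corollary}
Fix $1\le k\le r$, and let $A$ range over nonnegative matrices of all sizes. An inequality
$\sigma_k(X)\le c\,\sigma_k(A)$ with $c$ depending only on $r$ holds if and only if $k\le2$. An
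inequality $\sigma_k(A)\le c\,\sigma_k(X)$ with $c$ depending only on $r$ holds if and only if $k=1$.
\end{corollary}

\section{Concluding Remarks}

The singular values of an NLRM approximation describe a nonnegative low rank signal reliably when
the relative spectral noise level is well below $r^{-1/2}$. In the worst case this threshold cannot
be improved. Without a signal model, only three comparisons between $\sigma_k(X)$ and $\sigma_k(A)$
hold for all sizes. It is therefore safer to choose the rank from the singular values of $A$ and to
impose nonnegativity afterwards. We have not settled the following questions.
\begin{enumerate}
\item What is the limit superior, as $r\to\infty$, of the worst value of
$\sigma_1(X)/(\sqrt r\,\sigma_1(A))$? It lies between $1/4$ and $1/2$.
\item The matrices in Theorems \ref{th3} and \ref{th4} have size $r^{O(\log r)}$. Is the order
$\sqrt r$ attained by matrices of size polynomial in $r$?
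\item What is the exact growth in $n$ of the worst underestimate for $2\le k<r$?
\end{enumerate}

\section*{Supplementary Information}

We first establish five propositions and then prove Theorems \ref{th1}--\ref{th5} in order. A matrix
is \emph{feasible} if it is nonnegative and has rank at most $r$. We write $\ip{U}{V}=\tr(U^TV)$, and
$\|\cdot\|$ is the Euclidean norm of a vector. The following standard facts are used freely, see
\cite{HJ}.
\begin{itemize}
\item If $\sigma_r(U)>\sigma_{r+1}(U)$, then $U(r)$ is the unique matrix of rank at most $r$ nearest
to $U$ in the Frobenius norm. Also $|\sigma_k(U)-\sigma_k(V)|\le\|U-V\|_2$.
\item $|\ip UV|\le\|U\|_2\|V\|_*$ and $\|V\|_F\le\|V\|_*\le\sqrt{\rank(V)}\,\|V\|_F$.
\item A nonnegative matrix $U$ has a nonnegative leading pair of singular vectors, and we always
take $U(1)\ge0$. If $0\le U\le V$, then $\|U\|_2\le\|V\|_2$.
\end{itemize}
We also use Hilbert's inequality \cite{MV}: the matrix with zero diagonal and off-diagonal entries
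$1/(i-j)$ has spectral norm at most $\pi$, whatever its order.

\begin{proposition}\label{pr:dual}
Let $X\ge0$ and $\Lambda\ge0$ satisfy $\ip\Lambda X=0$. If $X$ is the unique matrix of rank at most
$r$ nearest to $A+\Lambda$, then $X$ is the unique best approximation of rank $r$ of $A$.
\end{proposition}

\begin{proof}
We have
$\|A-Z\|_F^2=\|A+\Lambda-Z\|_F^2+2\ip\Lambda Z-2\ip\Lambda A-\|\Lambda\|_F^2$.
Among feasible $Z$, the matrix $X$ minimizes each of the first two terms, and it is the only
minimizer of the first.
\end{proof}

\begin{proposition}\label{pr:compare}
Let $X$ be a best approximation of rank $r$ of $A$, let $Z$ be feasible, and let $A_0$ be any real
matrix of rank at most $j$. Then
$$
\sigma_{j+1}(X)\le\|X-A_0\|_F\le\|Z-A_0\|_F+2\sqrt{r+j}\,\|A-A_0\|_2 .
$$
\end{proposition}

\begin{proof}
The first inequality follows from Weyl's inequality. Put $x=\|X-A_0\|_F$, $z=\|Z-A_0\|_F$ and
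$\rho=\sqrt{r+j}\,\|A-A_0\|_2$. Both $X-A_0$ and $Z-A_0$ have rank at most $r+j$. Expanding
$\|A-X\|_F^2\le\|A-Z\|_F^2$ around $A_0$ gives $x^2-2\rho x\le z^2+2\rho z$, so $x-\rho\le z+\rho$.
\end{proof}

Dropping the last singular term of $X$ may destroy nonnegativity. The next proposition frees one
unit of rank by merging the last two terms.

\begin{proposition}\label{pr:free}
Let $X$ be a best approximation of rank $r\ge2$ of $A\in\mathbb R_+^{m\times n}$. Put
$s=\sigma_{r-1}(X)$ and $\rho=\|A-X\|_2$. Then $\rho\le(8n+2)s$, and all nonnegative unit vectors
$u,v$ satisfy
\begin{equation}\label{dominate}
u^T(A-X)v\le4s+\sqrt{8s\rho+16s^2}.
\end{equation}
\end{proposition}

\begin{proof}
By the SVD, $X-X(r-2)=UV^T$ with $\|U\|_F^2=\|V\|_F^2=\|UV^T\|_*\le2s$. Let $f$ and $g$ be the
vectors of row norms of $U$ and $V$. Then $fg^T\ge UV^T$ by the Cauchy--Schwarz inequality. Hence
$X'=X(r-2)+fg^T$ is nonnegative and has rank at most $r-1$. Also $\|X'-X\|_*\le4s$, and so
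$$
\|A-X'\|_F^2-\|A-X\|_F^2\le\Delta:=8s\rho+16s^2 .
$$
Since $X$ is optimal, no rank one change that keeps $X'$ nonnegative can lower its squared residual
by more than $\Delta$.

Replacing the worst column of $X'$ by the corresponding column of $A$ lowers it by at least
$\|A-X'\|_F^2/n\ge\|A-X\|_F^2/n\ge\rho^2/n$. Thus $\rho(\rho-8ns)\le16ns^2$, which gives
$\rho\le(8n+2)s$.

If $\tau=u^T(A-X')v$ is positive, adding $\tau uv^T$ lowers the squared residual by $\tau^2$. Thus
$\tau\le\sqrt\Delta$, and \eqref{dominate} follows from $\|X'-X\|_2\le4s$.
\end{proof}

For the matrices of Section 3.1, consider the characters $\chi_B(M)=(-1)^{\tr(B^TM)}$ with
$B\in\Gamma$. They form an orthogonal basis of $\mathbb R^\Gamma$. For $0\le s\le h$, let $F_s$ be
the orthogonal projector onto the span of the $\chi_B$ with $\rank(B)=s$. Then $F_0=E_N$. The rank
one elements of $\Gamma$ are the matrices $yx^T$ with $x,y\ne0$, each represented once. Therefore
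$\rank(F_1)=\kappa/\theta=r_h-1$.

\begin{proposition}\label{pr:scheme}
We have
$$
T=\sum_{s=0}^h2^{-s}F_s,\qquad K=\sum_{s=0}^h\theta_sF_s,\qquad L=F_0+\frac1\kappa F_1,
$$
where $\theta_0=1$, $\theta_1=-\theta$, and $|\theta_s|\le1/(8\kappa^2)$ for $s\ge2$.
\end{proposition}

\begin{proof}
For a probability distribution $\mu$ on $\Gamma$, the matrix $(\mu(M-M'))$ has the eigenvector
$\chi_B$, and the eigenvalue is the $\mu$-mean of $\chi_B$. Let $\rank(B)=s$. For $T$, the mean of
$(-1)^{y^TBx}$ is the probability that $Bx=0$, which is $2^{-s}$.

The distribution defining $K$ is invariant under invertible row and column operations. So we may
assume that $\chi_B(M)=(-1)^{M_{11}+\dots+M_{ss}}$. The first $s$ columns of $M$ form a uniformly
distributed linearly independent tuple. Let $\Phi(s,d)$ be the sum of
$(-1)^{(y_1)_1+\dots+(y_s)_s}$ over all independent tuples $y_1,\dots,y_s$ in $\mathbb F_2^d$.
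The sum of $(-1)^{(y_s)_s}$ over all of $\mathbb F_2^d$ is zero. Its sum over the span of
$y_1,\dots,y_{s-1}$ is $2^{s-1}$ if these vectors all have zero $s$-th coordinate, and is zero
otherwise. Hence $\Phi(s,d)=-2^{s-1}\Phi(s-1,d-1)$, with $\Phi(0,d)=1$. We take $d=h+2$ and divide
by the number $\prod_{i=0}^{s-1}(2^d-2^i)$ of tuples to get
$$
\theta_s=(-1)^s\prod_{i=0}^{s-1}\frac1{2^{h+2-i}-1}.
$$
The first two denominators are $4\kappa+3$ and $2\kappa+1$, which gives the claims on $\theta_s$.

Finally, the $(M,M')$ entry of $N(\kappa F_0+F_1)$ is
$\sum_{x\ne0}\sum_y(-1)^{y^T(M-M')x}$, and this equals $N\kappa L_{M,M'}$.
\end{proof}

The last proposition justifies the reduction in Section 3.3. Problem \eqref{reduced} has a
minimizer, because its constraint set is closed and contains a large multiple of $J$.

\begin{proposition}\label{pr:reduce}
Let $A_t$ be as in \eqref{At}, let $r=d+p$, and let $\delta>0$. For all sufficiently large $t$ we
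have $|\sigma_{d+i}(A_t)-\sigma_i(G)|<\delta$ for all $i\geq1$. Moreover, for every best
approximation $X_t$ of rank $r$ of $A_t$, there is a minimizer $S$ of \eqref{reduced} with
$|\sigma_{d+i}(X_t)-\sigma_i(S)|<\delta$ for all $i\ge1$.
\end{proposition}

\begin{proof}
Let $e^2$ be the minimum in \eqref{reduced}. Replacing $G$ in \eqref{At} by a minimizer gives a
feasible matrix, so $\|A_t-X_t\|_F\le e$. Write
$$
X_t=\begin{pmatrix}H_t&B_t\\ C_t&D_t\end{pmatrix},\qquad
H_t=t^2H+O(1),\quad B_t=tB+O(1),\quad C_t=tC+O(1).
$$
For large $t$ the block $H_t$ is invertible. The Schur complement
$$
S_t=D_t-C_tH_t^{-1}B_t=D_t-Y+O(1/t)
$$
is bounded and has rank at most $p$. Since $D_t\ge0$ and $\|Y+G-D_t\|_F\le e$, every limit point of
$S_t$ is a minimizer of \eqref{reduced}.

Block elimination gives $X_t=U_t(H_t\oplus S_t)V_t$, where $U_t$ and $V_t$ are $I+O(1/t)$. All
singular values of $H_t$ tend to infinity, so $\sigma_{d+i}(X_t)=\sigma_i(S_t)+o(1)$. These
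statements hold for every choice of the $X_t$, which proves the second claim. The same elimination
applied to $A_t$, whose Schur complement is $G$, proves the first.
\end{proof}

\proofof{th1}
We may assume $A\ne0$. Then $X\ne0$, since $A(1)$ is feasible and is closer to $A$ than zero is.
Put $\alpha=\sigma_1(A)$ and $\sigma=\sigma_1(X)$.

\noindent(i) (The upper bound in (1))
Positive multiples of $X$ are feasible, so $\|X\|_F^2=\ip AX\le\alpha\|X\|_*$. This can be written as
$\sum_{i=1}^r(\sigma_i(X)-\alpha/2)^2\le r\alpha^2/4$, and the term $i=1$ gives the bound.

\noindent(ii) (The lower bound in (1))
For $M\ge0$ and $t\ge0$, the matrix $(I+tM)X$ is feasible. Thus $\ip{A-X}{MX}\le0$ for all $M\ge0$,
which means that $XA^T\le XX^T$. In the same way $X^TA\le X^TX$. Let $a,b\ge0$ be unit vectors with
$Ab=\alpha a$ and $A^Ta=\alpha b$. Then
$$
0\le\alpha Xb\le XX^Ta,\qquad 0\le\alpha X^Ta\le X^TXb .
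$$
Taking norms and adding gives $\alpha(\|Xb\|+\|X^Ta\|)\le\sigma(\|Xb\|+\|X^Ta\|)$. This proves
$\alpha\le\sigma$ unless $Xb=0$ and $X^Ta=0$.

In that case, let $u,v\ge0$ be unit vectors with $Xv=\sigma u$ and $X^Tu=\sigma v$. Then $a\perp u$
and $b\perp v$. For $t>0$ the matrix
$$
Z=(I+tau^T)X(I+tvb^T)=X+t\sigma(av^T+ub^T)+t^2\sigma ab^T
$$
is feasible. The residual $A-X$ is orthogonal to $av^T$ and $ub^T$, and $a^T(A-X)b=\alpha$. Hence
$$
0\le\|A-Z\|_F^2-\|A-X\|_F^2=2t^2\sigma(\sigma-\alpha)+t^4\sigma^2 .
$$
Letting $t\to0$ gives $\alpha\le\sigma$.

\noindent(iii)
Part (2) is Proposition \ref{pr:compare} with $Z=A_0$. Part (3) is the case $Z=A_0=A(1)$.
$\quad\Box$

\proofof{th2}
For (1), apply Proposition \ref{pr:compare} with $A_0=A(k-1)$ and $Z=A_0+\sigma_k(A)J$. The matrix
$Z$ is feasible, because the entries of $A-A_0$ are at most $\sigma_k(A)$ in absolute value.
For (2), Proposition \ref{pr:free} gives $\sigma_k(A)\le\sigma_k(X)+(8n+2)\sigma_{r-1}(X)$.

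For (3), write $X(1)=ab^T$ with $a,b\ge0$, and set
$$
R=A-ab^T\ge-ab^T,\qquad S=X-ab^T,\qquad \gamma^2=2\ip RS-\|S\|_F^2\ge0,\quad\gamma\ge0 .
$$
Since $X$ is optimal and $r\ge2$,
\begin{equation}\label{star}
2\ip R{S'}-\|S'\|_F^2\le\gamma^2\qquad\text{whenever }\rank(S')\le1\text{ and }S'\ge-ab^T .
\end{equation}
We claim that
\begin{equation}\label{Rbound}
\sigma_2(A)\le\|R\|_2\le8\gamma\,(128+\log_2(2n)).
\end{equation}
The first inequality is clear. In proving the second we may assume $\gamma>0$, since \eqref{star}
remains true when $\gamma$ is increased. By splitting vectors into positive and negative parts, it
suffices to show that $|u^TRv|\le4\gamma(128+\log_2(2n))\|u\|\|v\|$ for $u,v\ge0$. Nonnegative
multiples of $uv^T$ in \eqref{star} give
\begin{equation}\label{pos}
u^TRv\le\gamma\|u\|\|v\|\qquad(u,v\ge0).
\end{equation}
It remains to bound $-u^TRv$.

\noindent(i) (Rounding)
The rows of $R$ with $a_i=0$ and the columns with $b_j=0$ are nonnegative, so we may assume that
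$u$ and $v$ vanish there. The quantity $-u^TRv$ is affine in each coordinate. Hence we can move each
nonzero ratio $u_i/a_i$ and $v_j/b_j$ to one of the two neighbouring powers of $2$ without
decreasing it. This multiplies $\|u\|\|v\|$ by at most $4$. From now on $u,v$ are the rounded vectors.

Let $u^s$ be the part of $u$ on which $u_i=2^sa_i$, and put $x_s=\|u^s\|$ and $\alpha_s=2^{-s}x_s$.
Define $v^t,y_t,\beta_t$ from $v$ and $b$ in the same way. We keep only the nonzero parts, and
split the sum $-u^TRv=\sum_{s,t}-(u^s)^TRv^t$ into two.

\noindent(ii) (Pairs with $\alpha_s\beta_t<\gamma$)
Since $R\ge-ab^T$, each term is at most $(a^Tu^s)(b^Tv^t)=\alpha_s\beta_tx_sy_t$. For an integer
$e$, let $\bar x_e$ be the sum of the $x_s$ with $2^e\le\alpha_s<2^{e+1}$. If $s^*$ is the largest
such index, then $\bar x_e\le4\cdot2^{s^*+e}\le4x_{s^*}$. So $\|\bar x\|\le4\|u\|$, and likewise
$\|\bar y\|\le4\|v\|$. Applying the Cauchy--Schwarz inequality for each value of $e+f$, we see that
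these pairs contribute at most
$$
\sum_{2^{e+f}<\gamma}4\cdot2^{e+f}\,\bar x_e\bar y_f\le8\gamma\|\bar x\|\|\bar y\|
\le128\gamma\|u\|\|v\| .
$$

\noindent(iii) (Pairs with $\alpha_s\beta_t\ge\gamma$)
When the $\alpha_s$ and $\beta_t$ are sorted decreasingly, these pairs form a staircase with at most
$n$ columns. Remove the rectangle that extends from the upper left corner to the bottom of the
middle column. Two staircases remain, with no common row or column, and each has at most half as
many columns. Repeating this step partitions the pairs into at most $\log_2(2n)$ layers. Each layer
consists of rectangles with disjoint row sets and disjoint column sets.

For one rectangle, let $u'$ and $v'$ be the sums of its parts $u^s$ and $v^t$, and put
$S'=-\gamma u'v'^T/(\|u'\|\|v'\|)$. On the support of $u^s(v^t)^T$ we have
$$
|S'_{ij}|\le\frac{\gamma\,2^{s+t}a_ib_j}{x_sy_t}=\frac{\gamma\,a_ib_j}{\alpha_s\beta_t}\le a_ib_j .
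$$
So \eqref{star} applies and gives $-u'^TRv'\le\gamma\|u'\|\|v'\|$. By the Cauchy--Schwarz inequality,
each layer contributes at most $\gamma\|u\|\|v\|$. This proves \eqref{Rbound}.

\noindent(iv) (Conclusion)
We have $\gamma^2\le2\ip RS\le2r\|R\|_2\,\sigma_2(X)$. With \eqref{Rbound}, this gives the first
bound in (3).

Now let $r=2$ and $\xi=\sigma_2(X)$. The matrix $S$ has rank at most one. It is a sum of at most two
pieces $uv^T$ and at most two pieces $-uv^T$, with $u,v\ge0$, with disjoint supports and with norms
at most $\xi$. By \eqref{pos}, a positive piece contributes at most $\gamma\xi$ to $\ip RS$.

A nonzero negative piece satisfies $uv^T\le ab^T$, so after rescaling $u\le a$ and $v\le b$. Write
$u=u'+u''$, where $u'$ keeps the coordinates with $u_i\le a_i/8$, and split $v$ likewise. Then
$uv^T=u'v^T+u''v'^T+u''v''^T$. We may apply \eqref{star} to $-8u'v^T$ and to $-8u''v'^T$, so each of
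the first two terms contributes at most $\gamma^2/16+4\xi^2$. The third contributes at most
$(a^Tu'')(b^Tv'')\le64\xi^2$. Altogether
$$
\gamma^2\le2\ip RS\le4\gamma\xi+\gamma^2/2+288\xi^2 .
$$
Hence $\gamma\le30\xi$, and \eqref{Rbound} gives the second bound in (3). $\quad\Box$

\proofof{th3}

\noindent(i) (The minimizer)
By Proposition \ref{pr:scheme}, the eigenvalue of $A$ on the range of $F_s$ is $1$ for $s=0$, is
$2/3$ for $s=1$, and lies in $(0,1/2]$ for $s\ge2$. Put
$$
\ell=\frac{2\kappa/3-1}{1+\kappa\theta}\in\Big(0,\frac{2\kappa}3\Big).
$$
Direct calculation gives $1+\ell=\sigma$ and $2/3-\theta\ell=\sigma/\kappa>8/15$. Thus $A+\ell K$
agrees with $\sigma L$ on the ranges of $F_0$ and $F_1$. Since $\kappa\ge3$, its other eigenvalues
have absolute value at most
$$
\frac12+\frac{\ell}{8\kappa^2}\le\frac12+\frac1{36}<\frac8{15}.
$$
So $\sigma L$ is the unique matrix of rank at most $r_h$ nearest to $A+\ell K$. As $\ip KL=0$,
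Proposition \ref{pr:dual} applies with $\Lambda=\ell K$. Finally $\sqrt{r_h}\le2\kappa+1$, and the
inequality $\sigma>(2\kappa+1)/4$ reduces to $2\kappa^2+3\kappa>9$.

\noindent(ii) (The alternating projections)
For $0\le\tau\le\ell$, put $\beta=2/3-\theta\tau$ and
$$
Y_\tau=(1+\tau)F_0+\beta F_1=\beta\kappa L-\delta F_0,\qquad
\delta=\beta\kappa-1-\tau=(1+\kappa\theta)(\ell-\tau)\ge0 .
$$
The first truncation of $A$ is $Y_0$. The nonzero entries of $\beta\kappa L$ are at least
$2^{h+2}\beta/N>\delta/N$. So $Y_\tau$ is positive on the support of $L$, and equals $-\delta/N$ on
the support of $K$. Setting its negative entries to zero gives $Y_\tau+\omega\delta K$, where
$\omega>0$ is the fraction of elements of $\Gamma$ that have rank $h$.

We have $1/\omega=\|K\|_F^2\ge1+\theta^2\rank(F_1)=1+\kappa\theta$. Hence $\tau'=\tau+\omega\delta$
lies in $[\tau,\ell]$. The eigenvalues of $Y_\tau+\omega\delta K$ for $s\ge2$ have absolute value at
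most $1/36$, so the next truncation is $Y_{\tau'}$. Since
$\ell-\tau'=(1-\omega(1+\kappa\theta))(\ell-\tau)$, the iterates converge to $Y_\ell=\sigma L$.

\noindent(iii) (All ranks)
If $r<r_2=46$, take $A=X=I_r$ and $\Lambda=0$. Otherwise choose $h$ with $r_h\le r<r_{h+1}$. Append
the diagonal block $(\sigma/\kappa)I_{r-r_h}$ to both $A$ and $X$ from (i), and append a zero block
to $\Lambda$. Proposition \ref{pr:dual} still applies, and $\sigma_1(A)=1$ because
$\sigma/\kappa<1$. Also $\sqrt r\le4\kappa+3\le5\kappa<10\sigma$.

For $\sigma_2$, take the example for rank $r-1$. Append one more diagonal entry, equal to
$\sigma_1(X)$, to both $A$ and $X$, and apply Proposition \ref{pr:dual} again. $\quad\Box$

\proofof{th4}

\noindent(i) ((a) implies (b))
Let $\mu$ be the smallest nonzero singular value of $Q$. Fix an integer $j\geq1$ such that
$\lambda=2^{-j}\le\mu/(2\|Q\|_2)$. Take any $h$ so large that $\eta=(1/\kappa+\theta)/\lambda\le1/2$,
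and put
$$
c=\frac1{1-\eta},\qquad W=\frac{cQ/\kappa+\theta(cQ-P)}{\lambda+\theta},\qquad D=cQ-P-W .
$$
Since $0\le P\le Q$, we have $0\le W\le c\eta Q=(c-1)Q$. Hence $0\le Q-P\le D\le cQ$. The matrices
$$
A=P\otimes E_N+W\otimes T^j,\qquad X=cQ\otimes L,\qquad\Lambda=D\otimes K
$$
are therefore nonnegative, and $\ip\Lambda X=0$. By Proposition \ref{pr:scheme},
$A+\Lambda=\sum_sM_s\otimes F_s$ with
$$
M_0=P+W+D=cQ,\qquad M_1=\lambda W-\theta D=\frac{cQ}\kappa,\qquad
M_s=\lambda^sW+\theta_sD\quad(s\ge2).
$$
The first two terms of this sum add up to $X$, whose smallest nonzero singular value is
$c\mu/\kappa$. For $s\ge2$, we use $\kappa\theta<1/4$ and $1/\kappa\le\lambda$ to get
$$
\|M_s\|_2\le c\|Q\|_2\Big(\lambda^2\eta+\frac1{8\kappa^2}\Big)
\le\frac{c\|Q\|_2}\kappa\Big(\frac{5\lambda}4+\frac\lambda8\Big)<\frac{c\mu}\kappa .
$$
By Proposition \ref{pr:dual}, $X$ is the unique best approximation of $A$ of rank
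$r=r_h\rank(Q)$. Moreover,
$$
\|A-P\otimes E_N\|_2\le(c-1)\|Q\|_2,\qquad
\|X-Q\otimes E_N\|_2=\max\{c-1,\,c/\kappa\}\,\|Q\|_2 .
$$
As $h\to\infty$, both are $O(1/\kappa)=O(r^{-1/2})$, with constants depending only on $Q$.

\noindent(ii) ((b) implies (a))
For large $i$ we have $r_i-1>\rank(Q)$, so $\sigma_{r_i-1}(X_i)\to0$. The norms $\|A_i-X_i\|_2$ stay
bounded. Apply \eqref{dominate} to the normalized indicator vectors of block row $a$ and block
column $b$. The left side tends to $P_{ab}-Q_{ab}$ and the right side tends to zero.

\noindent(iii) (The noise level)
For large $i$, Theorem \ref{th1}(2) with $A_0=P\otimes E_{N_i}$ gives
$$
\|Q-P\|_2-o(1)\le\|X_i-P\otimes E_{N_i}\|_F\le2\sqrt{2r_i}\,\|A_i-P\otimes E_{N_i}\|_2 .\quad\Box
$$

\proofof{th5}
We first note which matrices $Y$ can be used in \eqref{At}. A nonnegative matrix of rank one can be
used with $d=1$. A matrix of the form
\begin{equation}\label{Yform}
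Y_{ij}=a_ib_j(x_i+y_j),\qquad a_i,b_j\ge0,\quad x_i,y_j\in\mathbb R,
\end{equation}
can be used with any $d\ge2$. For $d=2$, choose $w\ge0$ such that all $x_i+w$ and $y_j+w$ are
nonnegative. Let $H=\left(\begin{smallmatrix}1&2w\\0&1\end{smallmatrix}\right)$, let the $i$-th row of
$C$ be $a_i(1,\,x_i+w)$, and let the $j$-th column of $B$ be $b_j(y_j+w,\,1)^T$. Then $CH^{-1}B=Y$.
For larger $d$, append an identity block to $H$ and zeros to $B$ and $C$. By Proposition
\ref{pr:reduce}, it now suffices to study the minimizers of \eqref{reduced}.

\noindent(i) (Part (1))
Let $d=k-1$ and $p=r-d$. For $z\ge2$ and $1\le i,j\le pq$, put
$$
Y_{ij}=z^{\,j-i}(j-i-1),\qquad G_{ij}=\max\{-Y_{ij},0\}.
$$
This $Y$ has the form \eqref{Yform}. The matrix $G$ is lower triangular with unit diagonal, and its
other entries are at most $2/z$. So $G\to I$ as $z\to\infty$. The matrix
$I_p\otimes J_q+(2/z)J_{pq}$ has rank $p$ and is at least $-Y$. Hence the minimizers of
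\eqref{reduced} stay bounded as $z\to\infty$, and each of their limit points $S$ satisfies
$$
\rank(S)\le p,\qquad\tr(S)\ge pq,\qquad\|I-S\|_F^2\le pq(q-1).
$$
Let $s_i=\sigma_i(S)$ for $i\le p$. Since $\tr(S)\le\sum s_i$, we have $\sum(s_i-1)\ge p(q-1)$ and
$$
\sum(s_i-1)^2\le\|I-S\|_F^2-pq+p\le p(q-1)^2 .
$$
Therefore
$$
\sum(s_i-q)^2=\sum(s_i-1)^2-2(q-1)\sum(s_i-1)+p(q-1)^2\le0,
$$
and all $s_i$ equal $q$. Choosing first $z$ and then $t$ large proves (1).

\noindent(ii) (Part (2))
Let $d=1$ and $p=r-1$. For $z\ge1$ and $1\le i,j\le pq$, put
$$
Y_{ij}=z^{2(i-j)-1},\qquad G_{ij}=\begin{cases}-1/(i-j),&i>j,\\0,&i\le j.\end{cases}
$$
Then $Y$ is nonnegative of rank one, and $G\ge-Y$. The zero matrix satisfies the constraints of
\eqref{reduced}, so the minimizers stay bounded as $z\to\infty$. Each of their limit points $S$ has
rank at most $p$, satisfies $\|S\|_F^2\le2\ip GS$, and is nonnegative above the diagonal. The matrix
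$-G^T$ is nonnegative and supported above the diagonal. So Hilbert's inequality gives
$$
\|S\|_F^2\le2\ip{G-G^T}S\le2\pi\sqrt p\,\|S\|_F,\qquad\text{whence}\qquad\sigma_1(S)\le2\pi\sqrt p .
$$
To bound $\sigma_p(G)$, let the columns of $V$ be the normalized indicator vectors of the $p$
consecutive blocks of $q$ indices. The matrix $V^TGV$ is lower triangular, and all its diagonal
entries equal
$$
-\frac1q\sum_{l=1}^{q-1}\frac{q-l}l=1-\sum_{l=1}^q\frac1l\le1-\ln q .
$$
Its strictly lower part agrees with that of $V^T(G-G^T)V$, so this part has Frobenius norm at most
$\pi\sqrt p$. Hence $\sigma_p(G)\ge\sigma_p(V^TGV)\ge\ln q-1-\pi\sqrt p$. Since $p<r$, choosing first
$z$ and then $t$ large proves (2).

\noindent(iii) (Part (3))
Let $d=r-1\ge2$ and $p=1$, and fix $0<\xi<\min\{1,\epsilon\}$. Put $Y=\diag(1,-\xi)$ and $G=-Y$. This
$Y$ has the form \eqref{Yform} with $a=b=(1,\sqrt\xi)$ and $x=y=(\frac12,-\frac12)$. A matrix
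$S\ge-Y$ of rank at most one has $S_{22}>0$ and $S_{12},S_{21}\ge0$. Hence
$S_{11}=S_{12}S_{21}/S_{22}\ge0$. It follows that $\|G-S\|_F\ge1$, with equality only for
$S=\diag(0,\xi)$. Therefore $\sigma_r(A_t)\to1$ and $\sigma_r(X_t)\to\xi$ as $t\to\infty$, which
proves (3). $\quad\Box$

\end{document}
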